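# Iterated-logarithm collapse of the number of clusters in the modularity MBO scheme

Claude

*Autonomous unpublished manuscript*

**Keywords:** modularity; MBO scheme; random initialisation; Laguerre tessellation; community detection

**2020 Mathematics Subject Classification:** 62H30 (Primary); 60D05, 60G70, 05C80 (Secondary)

## Abstract

The modularity Merriman–Bence–Osher (MMBO) scheme of Li *et al.* [14] starts from a random assignment of $K$ labels to the nodes of a graph. In practice it returns far fewer than $K$ clusters. We ask how fast the labels disappear and which ones remain. We answer both questions for graphs sampled from a compact homogeneous manifold of dimension $d\ge2$, when a fixed number of eigenvectors is used. After $t$ iterations, the number of non-empty clusters is asymptotic to an explicit constant times $(\log\cdots\log K)^{d/2}$, with $t$ logarithms. This holds simultaneously for all $t$ for which the iterated logarithm is large, and all these iterates are approximate Laguerre tessellations of a single Poisson process. For the random walk normalisation, it follows that after $\log^*K$ iterations the number of clusters is bounded in probability, uniformly in $K$ and in the size of the graph. A bounded list containing all surviving labels can be read off from the first linear-dynamics step.

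## 1. Introduction

Community detection aims to divide the nodes of a network into well-connected groups. The number of groups is usually unknown. One attraction of modularity optimisation [17] is that it treats this number as part of the output.

The threshold dynamics of Merriman *et al.* [15] were adapted to modularity optimisation by Hu *et al.* [8] and Boyd *et al.* [3]. Li *et al.* [14] derived the MMBO scheme from an expression for modularity in terms of total variation and signless total variation. Their algorithms assign $K$ labels at random and then alternate linear dynamics, computed with $m$ leading eigenvectors, with thresholding. Clusters are allowed to become empty, and most do. With $K=764$ the MMBO variants return on average between 5 and 30 clusters, and with $K=168$ between 6 and 12 [14, Tables 6, 7 and 15]. In [14, Section 8], such outcomes are taken as a sign that the methods have a scale of their own.

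In this paper we study the process by which the labels are lost. How many are left after $t$ iterations? Can the survivors be predicted? Can more clusters be obtained by increasing $K$?

Existing analyses of related dynamics concern other regimes. Laux and Lelmi [13] proved that the two-class graph MBO scheme converges to mean curvature flow in a large-data limit. Kiwi *et al.* [11] studied the loss of labels under label propagation on binomial random graphs, which have no underlying geometry.

The closest earlier work is in stochastic geometry. The Laguerre tessellation generated by a Poisson process with exponential height intensity appears in Burgers turbulence (Kida [10], Molchanov *et al.* [16]), in the scaling limit of Gaussian polytopes (Calka and Yukich [4]), and in connection with maxima of independent Gaussian fields (Kabluchko [9], Dombry and Kabluchko [5]). Its geometry was studied by Gusakova *et al.* [7], and the fluctuations of its number of cells by Bhattacharjee and Gusakova [2]. The first MMBO iteration approximately compares $K$ independent Gaussian fields, and our treatment of it adapts ideas from this literature. These works do not describe the later iterations, in which the competing functions are neither Gaussian nor independent.

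### 1.1. Contributions

Our main contribution is to show that an MMBO iteration reproduces this tessellation on a much coarser scale. Under the linear dynamics, a small cluster acts through its position and its volume. The largest cells are nearly balls, and their volumes are nearly an affine function of the Poisson heights. The next competition is therefore between the *same* Poisson points, with the scale parameter $\lambda$ replaced by $\log\lambda$. The approximation errors do not accumulate, so the argument can be repeated an unbounded number of times.

For graphs sampled from a homogeneous manifold, we obtain:

- a description of the iterates in terms of one Poisson process, for both algorithms and all four normalised operators of [14] (Theorem 3.1(a));
- the asymptotic number of clusters after each iteration, including the constant (Theorem 3.1(b));
- for the random walk normalisation, a collapse to boundedly many clusters at time $\log^*K+O(1)$, and a rule that predicts the surviving labels (Corollary 3.2).

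### 1.2. Paper outline

Section 2 introduces the scheme, the graphs and the tessellations. The results are stated in Section 3. Section 4 contains estimates for the tessellations, which we apply to the scheme in Section 5. We conclude in Section 6. Three proofs that use more standard techniques are deferred to Appendices A–C.

**Notation.** We write $\log_t$ for the $t$-fold iterated natural logarithm and $\log^*K:=\min\{t:\log_tK\le1\}$. The constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed data $\mathcal M,\omega,\gamma,\theta,m$ and the choice of operator. Statements that involve a scale $\lambda$ are made for all sufficiently large $\lambda$.

## 2. Mathematical preliminaries

### 2.1. The MMBO scheme

Let $W$ be the weighted adjacency matrix of a graph on $V=\{1,\dots,n\}$. For a symmetric non-negative matrix $E$ with degree matrix $D_E$, put $L_E:=D_E-E$ and $Q_E:=D_E+E$. The subscript rw denotes multiplication by $D_E^{-1}$ on the left, and sym denotes multiplication by $D_E^{-1/2}$ on both sides.

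We use the Newman–Girvan null model $P_{ij}:=(D_W)_{ii}(D_W)_{jj}/\operatorname{tr}D_W$. Given $\gamma>0$, let $B^\pm$ be the entrywise positive and negative parts of $W-\gamma P$. The operator $L_{\rm mix}$ is one of the four in Table 1, which are those reported in the experiments of [14].

Fix $\tau>0$. Let $\theta(z):=e^{-\tau z}$, or $\theta(z):=(1+\tau z/N_E)^{-N_E}$ for a fixed $N_E\in\mathbb N$. These choices correspond to Algorithms 1 and 2 of [14]. The linear-dynamics step applies
$$S:=\theta(L_{\rm mix})\Pi_m,$$
where $\Pi_m$ is the spectral projection for the $m$ smallest eigenvalues. If $c^t:V\to\{1,\dots,K\}$ is the labelling at time $t$ and $A_k^t:=\{i:c^t(i)=k\}$, then
$$c^{t+1}(i)\in\operatorname*{argmax}_k\,(S\mathbf 1_{A_k^t})_i. \tag{1}$$
The $\pm1$ encoding in [14] gives the same maximisers. We write $N_t$ for the number of non-empty clusters $A^t_k$.

The initial labels are independent, uniform, and independent of the graph. We also allow the variant in [14], in which $K$ randomly chosen nodes are then given one label each.

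**Lemma 2.1.** *Let $L_{\rm mix}=L_{W_{\rm rw}}+\gamma Q_{P_{\rm rw}}$ have distinct $m$th and $(m+1)$st eigenvalues. If ties in (1) are resolved in favour of non-empty clusters, then empty clusters remain empty.*

*Proof.* Since $L_{\rm mix}\mathbf 1=2\gamma\mathbf 1$, the vector $S\mathbf 1$ is $0$ or $\theta(2\gamma)\mathbf 1$. At each node, the scores of the non-empty clusters thus have a non-negative sum. Empty clusters have score zero. □

### 2.2. Graphs sampled from homogeneous manifolds

Let $\mathcal M$ be a compact smooth Riemannian manifold of dimension $d\ge2$, without boundary and not necessarily connected. We assume that a compact group acts transitively on $\mathcal M$ by isometries. Let $\mu$ be the normalised volume, which is the unique invariant probability measure.

Let $\omega:\mathcal M^2\to(0,\infty)$ be symmetric, Lipschitz and invariant. We sample $x_1,\dots,x_n$ independently from $\mu$ and set $W_{ij}:=\omega(x_i,x_j)$ for $i\ne j$, and $W_{ii}:=0$.

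For an invariant kernel $f$, the number $\bar f:=\int f(x,y)\,d\mu(y)$ does not depend on $x$. Put $\mathfrak b:=\omega-\gamma\bar\omega$. The continuum counterpart of $L_{\rm mix}$ is the positive semidefinite operator $\mathcal L:=\ell I-\mathcal K$ on $L^2(\mu)$, where $\mathcal K$ has kernel $\kappa$.

**Table 1.** *The operators and their limits. In the last two rows we assume $\bar{\mathfrak b}^\pm:=\overline{\mathfrak b^\pm}>0$.*

| $L_{\rm mix}$ | $\ell$ | $\kappa$ |
|---|---|---|
| $L_{W_{\rm rw}}+\gamma Q_{P_{\rm rw}}$ or $L_{W_{\rm sym}}+\gamma Q_{P_{\rm sym}}$ | $1+\gamma$ | $\mathfrak b/\bar\omega$ |
| $L_{B^+_{\rm sym}}+Q_{B^-_{\rm sym}}$ | $2$ | $\mathfrak b^+/\bar{\mathfrak b}^+-\mathfrak b^-/\bar{\mathfrak b}^-$ |
| $L_{B^+_{\rm rw}}+D_{B^+}^{-1}Q_{B^-}$ | $1+\bar{\mathfrak b}^-/\bar{\mathfrak b}^+$ | $\mathfrak b/\bar{\mathfrak b}^+$ |

Let $\nu_1\ge\nu_2\ge\cdots$ be the positive eigenvalues of $\mathcal K$, followed by zeros if there are finitely many. Let $\varphi=(\varphi_1,\dots,\varphi_m)$ consist of orthonormal eigenfunctions for the first $m$.

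**Assumption 2.2.** We have $\nu_m>\nu_{m+1}$, and $\varphi:\mathcal M\to\mathbb R^m$ is a smooth embedding.

This assumption is in force throughout. For example, take Gaussian weights, as in [14], on a sphere or a product of circles, and the first row of Table 1. The assumption then holds at every spectral gap with $m$ large enough. The same is true for several copies of such a manifold joined by a small constant weight, which is a model with planted communities.

Put $\mathsf A:=\operatorname{diag}(\theta(\ell-\nu_l))_{l\le m}$ and $H(x,y):=\langle\mathsf A\varphi(x),\varphi(y)\rangle$. The group acts on $\varphi$ by orthogonal matrices that commute with $\mathsf A$. Hence $|\mathsf A\varphi|$ and $H_0:=H(x,x)$ are constant. We define
$$\psi_1:=\sqrt2\,\frac{\mathsf A\varphi}{|\mathsf A\varphi|},\qquad \psi_t:=\psi_*:=\frac{\mathsf A^{1/2}\varphi}{\sqrt{H_0}}\quad(t\ge2).$$
For $\psi\in\{\psi_1,\psi_*\}$, let $\operatorname{Vol}(\psi)$ be the $d$-dimensional volume of $\psi(\mathcal M)$. By invariance, the volume measure induced on $\mathcal M$ is $\operatorname{Vol}(\psi)\mu$.

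**Lemma 2.3.** *Let $r_n:=n^{-1/(2d)}$. With probability tending to one as $n\to\infty$, the $m$th and $(m+1)$st eigenvalues of $L_{\rm mix}$ are distinct and there is a measurable map $\iota:\mathcal M\to V$ such that, uniformly in $x,y$ and $j$,*
$$\operatorname{dist}(x,x_{\iota(x)})\le r_n,\qquad \mu_j:=\mu(\iota^{-1}(j))=\frac{1+O(r_n)}n,\qquad \frac{S_{\iota(x)\iota(y)}}{\mu_{\iota(y)}}=H(x,y)+O(r_n).$$

*Proof.* See Appendix A. □

We identify a labelling $c$ with $c\circ\iota$, and a cluster with its preimage in $\mathcal M$. Then
$$(S\mathbf 1_A)_{\iota(x)}=\int_A\big(H_0\langle\psi_*(x),\psi_*(y)\rangle+O(r_n)\big)\,d\mu(y). \tag{2}$$

### 2.3. Poisson–Laguerre tessellations

A *scale* is a pair $(\lambda,\psi)$ with $\lambda>0$ and $\psi\in\{\psi_1,\psi_*\}$. Let $\operatorname{dist}_\psi$ be the geodesic distance induced by $\psi$, and put
$$D:=\sqrt\lambda\,\min\{1,\operatorname{dist}_\psi\},\qquad q(x,y):=\tfrac12|\psi(x)-\psi(y)|^2,$$
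$$\Omega:=\operatorname{Vol}(\psi)\lambda^{d/2},\qquad \operatorname{vol}:=\Omega\mu,\qquad b:=\log\Omega.$$
Balls $B(y,r)$ refer to $D$. If $v_d$ is the volume of the Euclidean unit ball, smoothness and compactness give
$$\operatorname{vol}B(y,r)=v_dr^d\big(1+O(r^2/\lambda)\big),\qquad \operatorname{vol}B(y,r)\le Cr^d, \tag{3}$$
$$\lambda q=\tfrac12D^2\big(1+O(D^2/\lambda)\big),\qquad D^2\le C\lambda q. \tag{4}$$
On balls of radius $o(\sqrt\lambda)$, normal coordinates distort distances and volumes by a factor $1+o(1)$.

Let $\eta$ be a Poisson process on $\mathcal M\times\mathbb R$ with intensity $d\mu(y)\,e^{-h}dh$. It does not depend on the scale. For $p=(y_p,h_p)\in\eta$, we call $h_p$ the *height* and set
$$f_p(x):=h_p-\tfrac12D(x,y_p)^2,\qquad M(x):=\max_{p\in\eta}f_p(x).$$
The sets $\{f_p=M\}$ are the Laguerre cells. We write $M^{(p)}$ for the maximum with $p$ omitted. By the Mecke formula [12, Theorem 4.1], the expectation of a sum over $p\in\eta$ of a non-negative function of $(p,M^{(p)})$ is obtained by integrating its expectation at $(p,M)$ against the intensity.

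**Definition 2.4.** Suppose that some labels $k$ are attached to distinct points $p_k\in\eta$. A labelling $c$ *follows $\eta$ at scale* $(\lambda,\psi)$ if it uses only such labels and
$$f_{p_{c(x)}}(x)\ge M(x)-\lambda^{-1/10}\qquad\text{for all }x\in\mathcal M.$$

The analogous construction on $\mathbb R^d$, with intensity $dy\,e^{-h}dh$ and Euclidean distance, gives a function $M_\infty$ and the Gaussian–Voronoi tessellation. By the Mecke formula, its mean number of cells per unit volume is
$$\alpha_d:=\mathbb E\exp\Big(-\inf_{x\in\mathbb R^d}\big(M_\infty(x)+\tfrac12|x|^2\big)\Big)\in(0,\infty).$$
Such intensities are computed in [7]. For instance, $\alpha_2=1/(2\sqrt3)$.

## 3. The iterated-logarithm law

We call $(n,K)$ *admissible* if $n\ge3$ and $2\le K\le n/(\log n)^6$.

**Theorem 3.1.** *For every $\varepsilon>0$ there is a $\lambda_0$ with the following property. For all admissible $(n,K)$, the scheme can be coupled with $\eta$ so that, with probability at least $1-\varepsilon$, the following hold simultaneously for all $t\ge1$ with $\log_tK\ge\lambda_0$.*

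*(a) The labelling $c^t$ follows $\eta$ at scale $(\log_tK,\psi_t)$. The attachment of labels to points does not depend on $t$.*

*(b) The number of non-empty clusters satisfies*
$$\left|\frac{N_t}{\alpha_d\operatorname{Vol}(\psi_t)\,(\log_tK)^{d/2}}-1\right|\le\varepsilon .$$

For example, take Gaussian weights on the two-dimensional sphere, with $\gamma=1$, $m=3$ and the first row of Table 1. As $K\to\infty$, in probability,
$$N_1\sim\frac{4\pi}{\sqrt3}\log K,\qquad N_2\sim\frac{2\pi}{\sqrt3}\log\log K,\qquad N_3\sim\frac{2\pi}{\sqrt3}\log\log\log K,\qquad\dots$$
The first of these agrees with the classical vertex count of a Gaussian polytope in $\mathbb R^3$; see [4].

We define the *peak* of label $k$ to be $\max_iT_k(i)$, where
$$T_k:=\frac{\sqrt{nK}}{|\mathsf A\varphi|}\,S\big(\mathbf 1_{A_k^0}-K^{-1}\mathbf 1\big).$$

**Corollary 3.2.** *Let $\varepsilon>0$.*

*(a) For every $R$ there is an $s$ such that, for all admissible $(n,K)$, with probability at least $1-\varepsilon$ we have $N_t\ge R$ for all $1\le t\le\log^*K-s$.*

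*(b) Use the operator and tie-breaking rule of Lemma 2.1. There is an $R$ such that, for all admissible $(n,K)$, with probability at least $1-\varepsilon$ every label used at any time $t\ge\log^*K$ is among the $R$ labels with the largest peaks. In particular,*
$$\mathbb P\Big(\sup_{t\ge\log^*K}N_t>R\Big)\le\varepsilon .$$

**Remark 3.3.** The definition of $M$ is the Hopf–Lax formula at time $1/\lambda$. The iterates $c^2,c^3,\dots$ are thus approximate snapshots of the shock pattern of one inviscid Burgers flow, at times $1/\log_2K,\ 1/\log_3K,\dots$

**Remark 3.4.** The collapse is caused by the spectral truncation. By (11) in Appendix A, $L_{\rm mix}$ is a bounded diagonal matrix plus a matrix with entries $O(1/n)$. Duhamel's formula then gives $(e^{-\tau L_{\rm mix}})_{ij}=e^{-\tau\ell_i}\delta_{ij}+O(1/n)$, with bounded $\ell_i$. Without truncation, every labelling whose clusters have at most $n/C$ nodes is therefore a fixed point. For large $K$ this includes, with high probability, the initial labelling.

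## 4. Estimates for the tessellations

Throughout this section we fix a scale $(\lambda,\psi)$.

### 4.1. The number of cells

Let $\mathcal E(\lambda,\psi)$ be the event that all heights are at most $b$ and $M\ge-b-2\log b$ everywhere. On this event,
$$\max_ph_p\le d\log\lambda\qquad\text{and}\qquad\min_xM(x)\ge-d\log\lambda. \tag{5}$$

**Lemma 4.1.** *The event $\mathcal E(\lambda,\psi)$ fails with probability at most $2/\Omega\le C/\lambda$.*

*Proof.* The expected number of heights above $b$ is $1/\Omega$. Take a maximal $1$-separated set $\{z_j\}$. It has at most $C\Omega$ elements, and the balls $B(z_j,1)$ cover $\mathcal M$. Let $\zeta_j:=b+\max\{h_p:y_p\in B(z_j,1)\}$. Then $e^{-\zeta_j}$ is exponentially distributed with rate $\operatorname{vol}B(z_j,1)\ge1/C$, and
$$M+b\ge\zeta_j-2\quad\text{on }B(z_j,1). \tag{6}$$
The lower bound on $M$ therefore fails with probability at most $C\Omega e^{-b^2/C}\le1/\Omega$. □

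**Lemma 4.2.** *Let $\varepsilon>0$. With probability at least $1-C_\varepsilon\lambda^{-1/10}$, every labelling that follows $\eta$ at scale $(\lambda,\psi)$ uses between $(1-\varepsilon)\alpha_d\Omega$ and $(1+\varepsilon)\alpha_d\Omega$ labels.*

*Proof.* See Appendix B. □

### 4.2. The volumes of the highest cells

For fixed $x$ we have
$$\mathbb P(M(x)\le s)=\exp(-Je^{-s}),\qquad J:=\int e^{-D(x,y)^2/2}\,d\mu(y).$$
By homogeneity $J$ does not depend on $x$, and by (3) we have $J\asymp1/\Omega$. Hence $M(x)$ is distributed as $-\beta+\xi$, where $\xi$ is a centred Gumbel variable and $\beta=b+O(1)$. We put
$$\lambda':=\log\lambda,\qquad\rho:=\log\lambda',\qquad\bar v:=v_d(2\beta)^{d/2},$$
and note that $2\beta/d=\lambda'+O(1)$.

The next lemma is the key estimate. It shows that the volume of a high cell determines its height up to an error $o(1)$.

**Lemma 4.3.** *Let $y\in\mathcal M$, $|h|\le4d\rho+1$ and $X:=\operatorname{vol}\{x:M(x)\le h-\frac12D(x,y)^2\}$. Then*
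$$\mathbb P\left(\Big|\frac X{\bar v}-1-\frac h{\lambda'}\Big|>2\lambda'^{-9/8}\right)\le Ce^{-\rho^2/6}.$$

*Proof.* First we compute the mean. By Fubini's theorem, (3) and $\mathbb E\xi=0$,
$$\mathbb EX=\mathbb E\operatorname{vol}B\Big(y,\sqrt{2(\beta+h-\xi)_+}\Big)=\bar v\Big(1+\frac h{\lambda'}+O\big(\rho^2/\lambda'^2\big)\Big). \tag{7}$$
Here we used $|(1+s)_+^{d/2}-1-ds/2|\le C(s^2+|s|^d)$ with $s=(h-\xi)/\beta$.

Next we localise. Let $\tilde M(x)$ be $\max\{f_p(x):D(x,y_p)\le\rho\}$, projected onto the interval $[-\beta-\rho^2,-\beta+\rho^2]$. The maximum defining $M(x)$ is attained at distance greater than $\rho$ with probability $J^{-1}\int_{D>\rho}e^{-D^2/2}d\mu$. Together with the exponential tails of $\xi$, this gives
$$\mathbb P(\tilde M(x)\ne M(x))\le Ce^{-\rho^2/4}.$$
Define $\tilde X$ like $X$, with $\tilde M$ in place of $M$. A point $x$ with $D(x,y)>\lambda'$ never contributes to $\tilde X$. It contributes to $X$ with probability at most $\mathbb P(\xi\le-D(x,y)^2/4)\le Ce^{-D(x,y)^2/4}$. Thus
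$$\mathbb E|X-\tilde X|\le C\lambda'^de^{-\rho^2/4}+Ce^{-\lambda'^2/8}\le Ce^{-\rho^2/5}. \tag{8}$$

Finally we show that $\tilde X$ is concentrated. Its integrand is deterministic outside the shell
$$\big\{x:\big|\tfrac12D(x,y)^2-\beta-h\big|\le\rho^2\big\}.$$
In normal coordinates at $y$, this is a Euclidean shell of radius $r\asymp\sqrt{\lambda'}$ and thickness $O(\rho^2/r)$. Its volume is $O(\rho^2r^{d-2})$.

Tile the coordinate space by cubes of side $3\rho$. By convexity, the area of a sphere inside a cube is at most the surface area of the cube. Each cube therefore meets the shell in volume $O(\rho^{d+1}/r)$, and the squares of these volumes sum to $O(\rho^{d+3}r^{d-3})$.

Divide the cubes into $2^d$ parity classes. Within a class, the pieces of the shell are more than $2\rho$ apart, so their contributions to $\tilde X$ are independent. Since $\bar v\lambda'^{-9/8}\asymp r^{d-9/4}$, Hoeffding's inequality in each class gives
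$$\mathbb P\big(|\tilde X-\mathbb E\tilde X|>\bar v\lambda'^{-9/8}\big)\le C\exp\Big(-\frac{r^{d-3/2}}{C\rho^{d+3}}\Big)\le C\exp(-\lambda'^{1/5}).$$
The last inequality uses $d\ge2$. By (8) and Markov's inequality, $|X-\tilde X|\le1/\lambda'$ except with probability $Ce^{-\rho^2/6}$. As $\bar v\ge\lambda'/C$, the claim follows from (7) and (8). □

### 4.3. Thresholding

In the next lemma, $L:=4d\log\lambda$. A point is called *high* at scale $(\lambda,\psi)$ if its height is at least $-L$.

**Lemma 4.4.** *Assume that $\mathcal E(\lambda,\psi)$ holds and that every high point carries a label. Let $F_1,\dots,F_K:\mathcal M\to\mathbb R$ satisfy, uniformly,*
$$\begin{cases}F_k(x)=h_p-\lambda q(x,y_p)\big(1+O(\lambda^{-1/3})\big)+O(\lambda^{-1/8}),&\text{if }k\text{ is attached to a high point }p,\\ F_k(x)\le-L/3,&\text{otherwise.}\end{cases} \tag{9}$$
*Then every labelling with $c(x)\in\operatorname{argmax}_kF_k(x)$ for all $x$ follows $\eta$ at scale $(\lambda,\psi)$.*

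*Proof.* Let $k$ be attached to a high point $p$. If $F_k(x)\ge-L$ or $f_p(x)\ge-L$, then (4) and (5) give $D(x,y_p)^2\le CL$. In that case,
$$|F_k(x)-f_p(x)|\le C\big(L\lambda^{-1/3}+L^2/\lambda+\lambda^{-1/8}\big)\le C\lambda^{-1/8}.$$
By (5), a point attaining $M(x)$ is high, and this estimate applies to it. Hence
$$F_{c(x)}(x)\ge M(x)-C\lambda^{-1/8}>-L/3.$$
Thus $c(x)$ is attached to a high point $p$, and the estimate applies again. It gives $f_p(x)\ge M(x)-2C\lambda^{-1/8}\ge M(x)-\lambda^{-1/10}$. □

## 5. The MMBO iterations

### 5.1. The first iteration

In this subsection the scale is $(\lambda,\psi)=(\log K,\psi_1)$, and $\hat\psi:=\psi_1/\sqrt2$. 'With high probability' means with probability tending to one as $K\to\infty$, uniformly over admissible $n$.

**Lemma 5.1.** *The scheme can be coupled with independent standard Gaussian vectors $G_1,\dots,G_K\in\mathbb R^m$ so that, with high probability,*
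$$T_k(\iota(x))=\langle G_k,\hat\psi(x)\rangle+O(1/\lambda)\qquad\text{for all }k\text{ and }x.$$

*Proof.* See Appendix C. □

**Lemma 5.2.** *The scheme can be coupled with $\eta$ so that, with high probability, the functions $F_k(x):=u\,(T_k(\iota(x))-u)$ satisfy the hypotheses of Lemma 4.4, for a deterministic $u>0$. In particular, $c^1$ then follows $\eta$ at scale $(\log K,\psi_1)$.*

*Proof.* Let $Z_k:=\max_x\langle G_k,\hat\psi(x)\rangle$. As a function of $G_k$, this maximum is convex. At almost every $G_k$ it is differentiable, the maximiser $y_k$ is unique, and the gradient is $\hat\psi(y_k)\neq0$. In particular, $Z_k$ has no atoms. By invariance, $y_k$ has law $\mu$ and is independent of $Z_k$.

The tube formula for a compact $d$-dimensional submanifold of the unit sphere [18, 19] gives a constant $C_0>0$ such that
$$\Psi(z):=\mathbb P(Z_k>z)=C_0z^{d-1}e^{-z^2/2}\big(1+O(1/z)\big)\qquad(z\to\infty).$$
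Define $u$ by $K\Psi(u)=1$, so that $u^2=2\lambda+O(\log\lambda)$, and put $h_k:=-\log(K\Psi(Z_k))$.

The pairs $p_k:=(y_k,h_k)$ are independent, with law $K^{-1}d\mu(y)e^{-h}dh$ on $\{h>-\lambda\}$. The number of them above height $-\lambda/2$ is binomial with parameters $K$ and $K^{-1/2}$. Its total variation distance from the Poisson law with the same mean is at most $K^{-1/2}$. We may therefore couple so that, with high probability, these pairs are exactly the points of $\eta$ above height $-\lambda/2$. This attaches a label to every high point.

For $|s|\le2L$, the tail formula gives $-\log(K\Psi(u+s/u))=s+O(\lambda^{-1/2})$. By monotonicity,
$$u(Z_k-u)=h_k+O(\lambda^{-1/2})\ \text{ if }|h_k|\le L,\qquad u(Z_k-u)\le-L+1\ \text{ if }h_k<-L.$$
With Lemma 5.1, the second estimate proves the second line of (9).

For the first line, we work on $\mathcal E(\lambda,\psi_1)$. The chi-squared tail bound shows that $\max_k|G_k|^2\le2\lambda+m\log\lambda$, except with probability $C/\lambda$. For a high point $p_k$, write $G_k=Z_k\hat\psi(y_k)+R_k$. Then
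$$|R_k|^2=|G_k|^2-Z_k^2\le C\log\lambda.$$
Both $G_k$ and $\hat\psi(y_k)$ are normal to $\hat\psi(\mathcal M)$ at $\hat\psi(y_k)$. Hence $x\mapsto\langle R_k,\hat\psi(x)\rangle$ and its gradient vanish at $y_k$, and $|\langle R_k,\hat\psi(x)\rangle|\le C|R_k|\,q(x,y_k)$. Since $\langle\hat\psi(x),\hat\psi(y_k)\rangle=1-q(x,y_k)/2$, we obtain
$$F_k(x)=h_k-\Big(\tfrac12uZ_k+O\big(\sqrt{\lambda\log\lambda}\big)\Big)q(x,y_k)+O(\lambda^{-1/2}).$$
As $uZ_k/2=\lambda+O(\log\lambda)$, this proves (9). Finally, the $F_k$ have the same maximisers over $k$ as the scores in (1). □

### 5.2. The later iterations

**Lemma 5.3.** *For each scale $(\lambda,\psi)$ there is an event, determined by $\eta$ and of probability at least $1-C/\log\lambda$, on which the following holds. Suppose that (2) holds and $r_n\le1/\lambda$. If $c^t$ follows $\eta$ at scale $(\lambda,\psi)$, then $c^{t+1}$ follows $\eta$ at scale $(\log\lambda,\psi_*)$, with the same attachment of labels.*

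*Proof.* We use the notation of Section 4.2 for the old scale. Put $\delta:=\lambda^{-1/10}$ and $L:=4d\rho$. The word 'high' refers to the new scale $(\lambda',\psi_*)$, and thus means $h_p\ge-L$. For $p\in\eta$, let
$$X_p^\pm:=\operatorname{vol}\{x:M^{(p)}(x)\le f_p(x)\pm2\delta\}.$$
By the Mecke formula and Lemma 4.3, the expected number of points with $|h_p|\le L$ that violate either of the estimates
$$\big|X_p^\pm/\bar v-1-h_p/\lambda'\big|\le3\lambda'^{-9/8} \tag{10}$$
is at most $Ce^{L-\rho^2/6}\le1/\lambda'$. We take the event on which there is no such point and both $\mathcal E(\lambda,\psi)$ and $\mathcal E(\lambda',\psi_*)$ hold. By Lemma 4.1 it has the required probability. On it, all heights are at most $L$.

Let $A_p$ be the cluster of $c^t$ attached to $p$, which we take to be empty if $p$ has no label. Put $w_p:=\operatorname{vol}(A_p)/\bar v$. Definition 2.4 gives
$$\{M^{(p)}\le f_p-2\delta\}\subset A_p\subset\{M^{(p)}\le f_p+2\delta\}.$$
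For every high point, (10) therefore yields
$$w_p=1+h_p/\lambda'+O(\lambda'^{-9/8}).$$
In particular, every high point carries a label.

For any $p$ and any $x\in A_p$, the event $\mathcal E(\lambda,\psi)$ gives
$$\tfrac12D(x,y_p)^2\le h_p+b+2\log b+1\le h_p+\beta+3\rho.$$
This has two consequences. First, $|\psi_*(x)-\psi_*(y_p)|\le C\sqrt{\lambda'/\lambda}$ on $A_p$. Second, if $p$ is not high, then by (3),
$$w_p\le\Big(1-\frac{L-3\rho}{\beta}\Big)^{d/2}\big(1+O(\lambda'/\lambda)\big)\le1-\frac{L-4\rho}{\lambda'}\le1-\frac L{2\lambda'}.$$

We now rescale the scores in (1), without changing their maximisers:
$$F_k(x):=\lambda'\Big(\frac{\Omega}{H_0\bar v}\,(S\mathbf 1_{A_k^t})_{\iota(x)}-1\Big).$$
An empty cluster has $F_k=-\lambda'\le-L/3$. If $A_k^t=A_p$ is non-empty, then (2) gives
$$F_k(x)=\lambda'\Big(w_p\big(1-q_*(x,y_p)+O(\lambda^{-1/3})\big)-1\Big),$$
where $q_*(x,y):=\frac12|\psi_*(x)-\psi_*(y)|^2$. If $p$ is not high, this is at most $-L/2+1\le-L/3$. If $p$ is high, it equals
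$$h_p-(\lambda'+h_p)\,q_*(x,y_p)+O(\lambda'^{-1/8}).$$
Thus (9) holds at scale $(\lambda',\psi_*)$, and Lemma 4.4 completes the proof. □

### 5.3. Proofs of the main results

*Proof of Theorem 3.1.* We may assume that $\log K\ge\lambda_0$. Put $\lambda_t:=\log_tK$ for $t\geq 1$, and let $t_*$ be the last $t$ with $\lambda_t\ge\lambda_0$. For large $\lambda_0$, we have $r_n\le K^{-1/(2d)}\le1/\lambda_t$ for all $1\le t\le t_*$.

Lemma 5.2 gives (a) for $t=1$, and Lemma 5.3 gives it inductively for $2\le t\le t_*$. Lemma 4.2 then gives (b). Since $\lambda_{t-1}\ge2\lambda_t$ for $t\geq 2$, the total probability of failure is at most
$$o(1)+\sum_{t=1}^{t_*}\big(C\lambda_t^{-1}+C_\varepsilon\lambda_t^{-1/10}\big)\le o(1)+C_\varepsilon'\lambda_0^{-1/10},$$
where $o(1)\to0$ as $\lambda_0\to\infty$. □

*Proof of Corollary 3.2.* If $t\le\log^*K-s$, then $\log_tK$ exceeds the $(s-1)$-fold iterated exponential of $1$. Part (a) thus follows from Theorem 3.1(b).

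For part (b), apply the preceding proof with $\varepsilon/2$. The case $\log K<\lambda_0$ is covered by taking $R\ge e^{\lambda_0}$. Otherwise $t_*<\log^*K$ and $\log\lambda_{t_*}<\lambda_0$. By Lemma 2.1, it suffices to consider a label $k$ that is used at time $t_*$. By (5),
$$h_k\ge-d\log\lambda_{t_*}-1\ge-d\min\{\lambda_0,\log\lambda_1\}-1.$$
In particular, $p_k$ is high at the first scale.

The peaks are ordered like the maxima of the functions $F_j$ in Lemma 5.2. By (9), these maxima equal $h_j+O(\lambda_1^{-1/8})$ for high points and are at most $-\frac43d\log\lambda_1$ for all other labels. Every label whose peak is at least that of $k$ is therefore attached to a point of $\eta$ above height $-d\lambda_0-2$. The expected number of such points is $e^{d\lambda_0+2}$, and Markov's inequality completes the proof. □

## 6. Conclusion and future research

On graphs sampled from a homogeneous manifold, each early MMBO iteration replaces the scale parameter of the clustering by its logarithm. For the random walk normalisation, increasing $K$ within the admissible range therefore cannot produce arbitrarily many clusters in the long run. This gives a precise form to the inherent scale suggested in [14].

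Our results keep $m$, $\tau$ and the weight function fixed. They do not cover the data sets in [14], which are not homogeneous. For such data, the volume of a high cell should also depend on its position, and we do not know whether Corollary 3.2(b) remains true. Other open cases are $d=1$, where the concentration argument in Lemma 4.3 fails, and the regime in which $m$ grows with $K$. By Remark 3.4, the collapse must cease somewhere between fixed $m$ and $m=n$.

## Appendix A. Proof of Lemma 2.3

This is a perturbation argument in the spirit of von Luxburg *et al.* [20].

For $n$ uniform samples on a compact connected manifold of dimension $d\ge2$, [6, Theorem 2] provides, with probability tending to one, a map that transports the normalised volume to the empirical measure and moves points by at most $Cn^{-1/d}\log n$. We apply this on each component of $\mathcal M$. With probability tending to one, each component contains its expected number of samples up to a factor $1+O(r_n)$. This gives $\iota$ and the first two estimates.

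The kernels $\omega$ and $\mathfrak b^\pm$ are Lipschitz. Hence the degrees of $W$ are $n(\bar\omega+O(r_n))$, the entries of $P$ are $\bar\omega+O(r_n)$, and the degrees of $B^\pm$ are $n(\bar{\mathfrak b}^\pm+O(r_n))$. It follows that
$$L_{\rm mix}=\operatorname{diag}(\ell_i)-\tfrac1n(\kappa_{ij}),\qquad\ell_i=\ell+O(r_n),\qquad\kappa_{ij}=\kappa(x_i,x_j)+O(r_n). \tag{11}$$
The absence of self-loops contributes $O(1/n)$, which we include in $\ell_i$.

On $L^2(\mu)$, let $\mathcal K_n$ have kernel $\kappa_n(x,y):=\kappa_{\iota(x)\iota(y)}/(n\mu_{\iota(y)})$, and put $\mathcal L_n:=\ell_{\iota(\cdot)}-\mathcal K_n$. This operator acts as $L_{\rm mix}$ on functions that are constant on the sets $\iota^{-1}(j)$. On their orthogonal complement it acts as multiplication by $\ell_{\iota(\cdot)}$. Moreover, $\|\kappa_n-\kappa\|_\infty$ and $\|\mathcal L_n-\mathcal L\|$ are $O(r_n)$.

Choose a contour $\Gamma$ that encloses $\ell-\nu_1,\dots,\ell-\nu_m$ and no other point of the spectrum of $\mathcal L$, and on and inside which $\theta$ is holomorphic. In particular, $\ell$ lies outside $\Gamma$. On $\Gamma$, the resolvent $R_n(z):=(z-\mathcal L_n)^{-1}$ is within $O(r_n)$ of that of $\mathcal L$. The spectrum of $\mathcal L_n$ lies within $O(r_n)$ of that of $\mathcal L$. Thus $\Gamma$ encloses exactly the $m$ smallest eigenvalues of $L_{\rm mix}$, and
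$$\frac1{2\pi \mathrm i}\oint_\Gamma\theta(z)R_n(z)\,dz\quad\text{has kernel}\quad \frac{S_{\iota(x)\iota(y)}}{\mu_{\iota(y)}}.$$
The same integral for $\mathcal L$ has kernel $H$.

With $g_n:=(z-\ell_{\iota(\cdot)})^{-1}$, the resolvent identity gives
$$R_n=g_n-g_n\mathcal K_ng_n+g_n\mathcal K_nR_n\mathcal K_ng_n.$$
The first term contributes zero to the integral. The kernel of $\mathcal K_nR_n\mathcal K_n$ is $\int\kappa_n(x,\cdot)\,R_n\kappa_n(\cdot,y)\,d\mu$. The kernels of the last two terms are therefore uniformly within $O(r_n)$ of their counterparts for $\mathcal L$. □

## Appendix B. Proof of Lemma 4.2

We use localisation, as is customary for such counts [2, 4]. Put $\delta:=\lambda^{-1/10}$ and $\Delta_p:=\max_x(f_p(x)-M^{(p)}(x))$. A labelling that follows $\eta$ uses every point with $\Delta_p>\delta$ and no point with $\Delta_p<-\delta$. It thus suffices to estimate $\mathcal N:=\#\{p:\Delta_p\ge0\}$ and $\#\{p:|\Delta_p|\le\delta\}$.

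Let
$$I:=b+\min_x\big(M(x)+\tfrac12D(x,y)^2\big).$$
Its law does not depend on $y$. An added point $(y,h)$ has $\Delta=h+b-I$, so the Mecke formula gives
$$\mathbb E\#\{p:\Delta_p\ge s\}=\Omega e^{-s}\,\mathbb Ee^{-I}. \tag{12}$$
By (6),
$$e^{-2I}\le\sum_j\exp\big(4-2\zeta_j-(D(z_j,y)-1)_+^2\big), \tag{13}$$
and hence $\mathbb Ee^{-2I}\le C$. By (12) and Markov's inequality, at most $\varepsilon\alpha_d\Omega/2$ points satisfy $|\Delta_p|\le\delta$, except with probability $C_\varepsilon\delta$.

We next show that $\mathbb Ee^{-I}\to\alpha_d$. By the tail of the sum in (13), restricting the minimum in $I$ to $B(y,R)$ changes $\mathbb Ee^{-I}$ by an amount that vanishes as $R\to\infty$. For fixed $R$, (6) bounds $M+b$ below on this ball by a tight random variable. The expected number of points outside $B(y,R')$ for which $f_p+b$ exceeds $-s$ somewhere on the ball is at most
$$e^s\int_{D>R'}e^{-(D-R)^2/2}\,d\!\operatorname{vol}.$$
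Discarding all points with $y_p\notin B(y,R')$ or $h_p+b<-R'$ therefore changes $M$ on $B(y,R)$ with a probability that vanishes as $R'\to\infty$. These estimates are uniform in $\lambda$ and also hold on $\mathbb R^d$.

On the remaining window, use normal coordinates and shift the heights by $b$. The intensity then converges in total variation to $dy\,e^{-h}dh$, and $D$ converges uniformly to the Euclidean distance. Together with the second-moment bound, this proves the claim. Thus $\mathbb E\mathcal N/\Omega\to\alpha_d$.

It remains to prove concentration. Let $\mathcal N'$ count the points $p$ with $h_p\ge-b-2\log b$ for which some $x\in B(y_p,b)$ satisfies
$$f_p(x)=\max\{f_{p'}(x):y_{p'}\in B(x,b)\}.$$
On $\mathcal E(\lambda,\psi)$ we have $\mathcal N=\mathcal N'$, because $b-b^2/2<-b-2\log b$.

The number of points above height $-b-2\log b$ is Poisson with mean $\Omega b^2$. We treat these by the Cauchy–Schwarz inequality and Lemma 4.1, and the lower points by the Mecke formula. Since $\mathbb P(I\le s)\le Ce^{2s}$, we get
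$$\mathbb E|\mathcal N-\mathcal N'|\le C\Omega^{1/2}b^2+\Omega\int_{-\infty}^{-2\log b}\mathbb P(I\le s)e^{-s}\,ds\le C\Omega^{1/2}b^2+C\Omega b^{-2}.$$
Hence also $\mathbb E\mathcal N'/\Omega\to\alpha_d$.

Partition $\mathcal M$ into subsets of the balls $B(z_j,1)$. The contribution of each part to $\mathcal N'$ is bounded by a Poisson variable with mean at most $Cb^2$. Two contributions are independent if $D(z_j,z_{j'})>4b+2$. Thus $\operatorname{Var}\mathcal N'\le C\Omega b^{d+4}$. Chebyshev's inequality and Lemma 4.1 complete the proof. □

## Appendix C. Proof of Lemma 5.1

We first take independent labels and put $\chi_{jk}:=\mathbf 1\{c^0(j)=k\}$. Admissibility gives $\sqrt{K/n}\le(\log n)^{-3}\le\lambda^{-3}$.

By Lemma 2.3, $nS_{ij}=H(x_i,x_j)+E_{ij}$ with $E_{ij}=O(r_n)$. We condition on the sample and apply Bernstein's inequality and a union bound. With high probability,
$$\max_{i,k}\Big|\sum_jE_{ij}(\chi_{jk}-K^{-1})\Big|\le Cr_n\log n\,\sqrt{n/K}.$$
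By Chebyshev's inequality, also $|\sum_j\varphi(x_j)-n\int\varphi\,d\mu|\le\lambda\sqrt n$ with high probability. With $Y_k:=\sum_j\chi_{jk}\varphi(x_j)$, it follows that
$$T_k(i)=\Big\langle\hat\psi(x_i),\sqrt{K/n}\,\Big(Y_k-\frac nK\int\varphi\,d\mu\Big)\Big\rangle+O(1/\lambda). \tag{14}$$

Extend the independent sequence of samples and labels. Let $Y_k'$ be the corresponding sum up to an independent Poisson index $n'$ with mean $n$. With high probability $|n'-n|\le\lambda\sqrt n$. By Chernoff's bound, with high probability each label then occurs at most $C(\lambda\sqrt n/K+\log n)$ times between the two indices. We may therefore replace $Y_k$ by $Y_k'$ in (14).

The vectors $Y_k'$ are independent and compound Poisson, with bounded jumps, mean $\frac nK\int\varphi\,d\mu$ and covariance $\frac nKI_m$.

We use Zaitsev's theorem [21] in the form stated in [1, (1.1)]. Given $s>0$, a sum of independent centred vectors in $\mathbb R^m$, each of norm at most $a$, can be coupled with a centred Gaussian vector of the same covariance so that the two differ by more than $s$ with probability at most $C_me^{-s/(C_ma)}$. This extends to compound Poisson sums with bounded jumps, which are total variation limits of compound binomial sums.

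We apply the theorem independently for each $k$, with $a=C\sqrt{K/n}$ and $s=1/\lambda$. Except with probability $CKe^{-\lambda^2/C}=o(1)$, we obtain
$$\big|\sqrt{K/n}\,(Y_k'-\mathbb EY_k')-G_k\big|\le1/\lambda\qquad\text{for all }k.$$
With high probability $\max_k|G_k|\le C\sqrt\lambda$, so we may also replace $\hat\psi(x_{\iota(x)})$ by $\hat\psi(x)$. This proves the lemma for independent labels.

Finally, relabelling $K$ randomly chosen nodes with one label each changes every cluster by $O(\log n)$ nodes, with high probability. This changes each $T_k$ by $O(\sqrt{K/n}\,\log n)=O(\lambda^{-2})$, which covers the second initial condition. □
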